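# A Direct Proof of the Compression Bounds for Currents and Varifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paul, Campbell and Shardlow compress a discrete current or varifold by projecting it onto a random subset of its atoms. Their main theorem bounds the squared error by the trace of the Nystrom residual, and by eigenvalue tails under determinantal and recursive ridge leverage score (RLS) sampling. We give a simpler proof. The trace bound is read off from one matrix identity, with no auxiliary regression problem. We also prove the two sampling estimates that the original argument quotes. For the recursive sampler, a short coin-revealing argument replaces the iterative reweighting of earlier analyses. Beyond linear algebra, only the Chernoff and matrix Bernstein inequalities are used. The RLS error bound improves by a factor of $n$, the number of atoms.

## 1. Introduction

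Currents [15] and varifolds [2] represent a triangulated surface as a sum of $n$ weighted Dirac functionals on a reproducing kernel Hilbert space (RKHS). Two surfaces can then be compared without matching their vertices, at a cost quadratic in $n$. For large meshes, one would first like to replace each sum by a much shorter one.

Paul, Campbell and Shardlow [12] do this by sampling control points and projecting orthogonally. Their main theorem [12, Theorem 5.1] has three parts: a trace bound for arbitrary control points, a bound in expectation for a determinantal point process ($m$-DPP), and a high-probability bound for the recursive RLS sampler of Musco and Musco [11]. Each part rests on a different theorem from the literature.

### 1.1. Contribution

We prove all three parts without invoking those theorems or any lemma of [12]. There are two simplifications.

First, the compression error is the norm of a product of two explicit matrices. This observation, Lemma 6.1, replaces the regression argument of [12], the regression theorem behind it and the accompanying norm-splitting lemma. If the sampling theorems are taken as given, as they are in [12], these few lines are the entire proof.

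Second, we shorten the analysis of the recursive sampler, which is the hardest of the quoted results. Its sample size is controlled by inspecting the coins of the halving step in a suitable order (Lemma 6.4). Its estimated ridge parameter is controlled by a direct comparison of eigenvalues (Lemma 6.3).

### 1.2. Outline

Section 2 attributes the ingredients. Sections 3 and 4 fix the setting, the samplers and the two concentration inequalities. The theorem is stated in Section 5 and proved in Section 6.

## 2. Related work

### 2.1. Compression of currents and varifolds

The proof in [12] introduces a regularisation parameter and constructs data for which each component of the target is a kernel ridge regression solution. A theorem of Wild, Kanagawa and Sejdinovic [16] compares that solution with its Nystrom approximation. The components are then reassembled, and optimality of the orthogonal projection transfers the bound to the compression. The sequel on normal cycles [13] quotes the resulting theorem. We know of no other proof of it.

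### 2.2. Kernel quadrature and interpolation

For scalar quadrature with optimal weights, the error is known to be expressible through the Nystrom residual; see Epperly and Moreno [6, Proposition 3]. The description of that residual by a projection is also standard [7]. Lemma 6.1 is the discrete, vector-valued form of these facts. Our point is that it makes the passage through regression unnecessary.

### 2.3. Sampling of control points

The $m$-DPP estimate is due to Deshpande, Rademacher, Vempala and Wang [5] and, in Nystrom form, to Belabbas and Wolfe [1]. Lemma 6.2 reproduces their double count.

Recursive RLS sampling was developed in [3, 4, 11]. Its central difficulty is to show that scores estimated from a random half of the data do not select too many points. The simple argument of [3, Theorem 1] gives a bound only in expectation. For high probability, [11, Lemma 5] reweights the data until all scores are small, and relies on [3, Theorem 2] for the convergence of this process. Lemma 6.4 needs no such construction. It borrows the device of exposing coins adaptively and counting heads from the spanning tree sampling lemma of Karger, Klein and Tarjan [8].

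The basic properties of the scores and the concentration steps of Lemma 6.3 follow Cohen, Musco and Musco [4]. Stability of the ridge parameter can be deduced from their projection-cost preservation theorem [4, Theorem 6]. We need stability only up to a constant factor, which takes a few lines. The final passage from a semidefinite inequality to the Nystrom error is that of [11, Theorem 3].

## 3. Currents and varifolds

Let $k$ be a positive semidefinite kernel on a set $\mathcal X$, and let $V$ be the RKHS of $\mathbb R^p$-valued functions with kernel $kI_p$. We consider functionals

$$\mu=\sum_{i=1}^n\delta_{x_i}\alpha_i\in V^*,\qquad \mu(v)=\sum_{i=1}^n\alpha_i^Tv(x_i).$$

Currents have $\mathcal X=\mathbb R^d$ and $p=d$. Varifolds have $\mathcal X=\mathbb R^d\times\mathbb S^{d-1}$ and $p=1$. An atom with $k(x_i,x_i)=0$ is the zero functional, so we assume there are none.

Let $\alpha\in\mathbb R^{n\times p}$ have rows $\alpha_i^T$. Factor the kernel matrix $K=(k(x_i,x_j))_{i,j}$ as $K=B^TB$, where $B\in\mathbb R^{n\times n}$ has columns $b_1,\dots,b_n$. The Riesz representer of $\mu$ is $v^\alpha=\sum_i k(\cdot,x_i)\alpha_i$, so the reproducing property gives

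$$\Big\|\sum_i\delta_{x_i}\alpha_i\Big\|_{V^*}^2=\sum_{i,j}k(x_i,x_j)\,\alpha_i^T\alpha_j=\|B\alpha\|_F^2 .\tag{3.1}$$

## 4. Nystrom approximation in RKHS

We write $[n]=\{1,\dots,n\}$, $\mathbf 1_J$ for the indicator vector of $J\subseteq[n]$, and $\preceq$ for the semidefinite order. Eigenvalues $\lambda_j(\cdot)$ are listed in decreasing order and padded with zeros.

### 4.1. Nystrom approximation for kernel matrices

Let $D\subseteq[n]$ index $m$ control points. The Nystrom approximation of $K$ is

$$Q=K_{XD}K_{DD}^{-1}K_{DX},$$

where subscripts select rows and columns and $X$ stands for all indices. If $K_{DD}$ is singular, its inverse is read as the pseudoinverse throughout. For $m\le\operatorname{rank}K$, the *$m$-DPP* draws an $m$-element set $D$ with probability proportional to $\det K_{DD}$.

### 4.2. Ridge leverage score sampling

Fix an integer $S\ge1$. For weights $w\in[0,\infty)^n$, put

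$$A(w)=\sum_i w_ib_ib_i^T,\qquad \rho(w)=\frac1S\sum_{j>S}\lambda_j(A(w)),\qquad N(w)=A(w)+\rho(w)I,$$

and define the *scores*

$$\tau_i(w)=\inf\{t>0:\ b_ib_i^T\preceq tN(w)\}\in(0,\infty].$$

Thus $\tau_i(w)=b_i^TN(w)^+b_i$ if $b_i$ lies in the range of $N(w)$, and $\tau_i(w)=\infty$ otherwise. When $\rho(w)>0$, this is the usual ridge leverage score estimated from the weighted sample $w$, and it can be computed from kernel values [11, Lemma 6]. When $\rho(w)=0$, it is the limit of that estimate as the ridge tends to zero.

We use two properties of the scores. Eigenvalues are monotone in the semidefinite order, so for $t>0$,

$$w\le tw'\quad\Longrightarrow\quad N(w)\preceq tN(w')\quad\Longrightarrow\quad\tau_i(w')\le t\,\tau_i(w)\ \text{ for all }i.\tag{4.1}$$

Next, with $\lambda_j$ running over the nonzero eigenvalues of $A(w)$,

$$\sum_{i:\,w_i>0}w_i\tau_i(w)=\operatorname{tr}\big(A(w)N(w)^+\big)=\sum_j\frac{\lambda_j}{\lambda_j+\rho(w)}\le 2S.\tag{4.2}$$

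Indeed, each of the first $S$ terms is at most $1$, and the others total at most $S$ by the definition of $\rho(w)$.

The sampler has a failure parameter $\delta\in(0,\frac1{32})$, an oversampling constant $a\ge80$ and a stopping size $s\ge1$ of order $S\log(S/\delta)$. Inflating the scores by $5$ and oversampling by $16\log(2S/\delta)$ corresponds to $a=80$.

**Algorithm 4.1** (Recursive RLS sampling [11, Algorithm 3]). For $J\subseteq[n]$, the procedure $\mathrm{RLS}(J,\delta)$ returns a weight vector supported in $J$.

1. If $|J|\le s$, return $\mathbf 1_J$.
2. Toss a fair coin for each index in $J$, and let $J'$ be the set of heads. Put $w'=\mathrm{RLS}(J',\delta/3)$.
3. For $i\in J$, put $q_i=\min\{1,\ a\log(2S/\delta)\,\tau_i(w')\}$.
4. Independently for each $i\in J$, set $w_i=1/q_i$ with probability $q_i$, and $w_i=0$ otherwise. Return $w$.

The control set $D$ is the support of $\mathrm{RLS}([n],\delta)$. In [11] the rank is derived from a sample budget, whereas the theorem in [12] prescribes the rank $S$. We follow [12], and use the same $S$ in every recursive call.

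### 4.3. Concentration inequalities

The following two general inequalities are the only results we import, apart from standard linear algebra.

**Theorem 4.2** (Chernoff; see [9, Theorem 2.3]). *Let $Z$ be a finite sum of independent random variables with values in $[0,1]$, and let $z=\mathbb EZ$. For $0<\varepsilon\le1$,*

$$\mathbb P\big(Z\le(1-\varepsilon)z\big)\le e^{-\varepsilon^2z/2},\qquad \mathbb P\big(Z\ge(1+\varepsilon)z\big)\le e^{-\varepsilon^2z/(2+\varepsilon)}.$$

Nonnegative constant summands of any size are allowed, since they can be split into small pieces. In particular, the second bound holds for any $z\ge\mathbb EZ$.

**Theorem 4.3** (Matrix Bernstein; [14, Theorem 7.7.1] applied to $\pm\Delta$, after [10]). *Let $\Delta$ be a finite sum of independent, centred, symmetric random matrices, each of spectral norm at most $R$. Suppose $\mathbb E\Delta^2\preceq W$, and let $\sigma^2=\|W\|_2>0$. For $t\ge\sigma+R/3$,*

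$$\mathbb P(\|\Delta\|_2\ge t)\le\frac{8\operatorname{tr}W}{\sigma^2}\exp\Big(-\frac{t^2/2}{\sigma^2+Rt/3}\Big).$$

## 5. Main results

Given a control set $D$, let $Y_D\in\mathbb R^{m\times p}$ have rows $v^\alpha(x_i)^T$ for $i\in D$. The compression of $\mu$ defined in [12] is

$$\hat\mu=\sum_{i\in D}\delta_{x_i}\beta_i,\qquad \beta=K_{DD}^{-1}Y_D,$$

where the $\beta_i^T$ are the rows of $\beta$.

**Theorem 5.1.** *Let $C=\sum_{i=1}^n|\alpha_i|^2$. For every control set $D$,*

$$\|\mu-\hat\mu\|_{V^*}^2\le C\,\|K-Q\|_2\le C\operatorname{tr}(K-Q).\tag{5.1}$$

1. *If $D$ is drawn from the $m$-DPP, then*
$$\mathbb E\|\mu-\hat\mu\|_{V^*}^2\le C(m+1)\sum_{j=m+1}^n\lambda_j(K).$$

2. *Let $S\ge1$ be an integer and $\delta\in(0,\frac1{32})$. If $D$ is drawn by Algorithm 4.1, then with probability at least $1-3\delta$,*
$$m\le cS\log(S/\delta)\qquad\text{and}\qquad\|\mu-\hat\mu\|_{V^*}^2\le\frac{C}{3S}\sum_{j=S+1}^n\lambda_j(K).$$
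*Here $c$ depends only on $a$ and on the constant implicit in the choice of $s$.*

This contains [12, Theorem 5.1]. The constant obtained there is $2p\eta^{-2}\|(K+\eta I)\alpha\|^2$ for a regularisation parameter $\eta>0$, which is at least $2C$. The RLS error bound there has $n/S$ in place of $1/(3S)$. The constant $c$ is unspecified in [12]. Ours is large, and we have not tried to optimise it.

## 6. Proofs of main results

We first compute the error exactly.

**Lemma 6.1.** *Let $P$ be the orthogonal projection onto $\operatorname{span}\{b_i:i\in D\}$, and let $G=(I-P)B$. Then*

$$\|\mu-\hat\mu\|_{V^*}=\|G\alpha\|_F\qquad\text{and}\qquad K-Q=G^TG.$$

*Consequently (5.1) holds.*

*Proof.* Let $B_D$ consist of the columns of $B$ indexed by $D$, so that $P=B_DK_{DD}^{-1}B_D^T$. Then $Q=B^TPB$, which gives the second identity. Since $Y_D=B_D^TB\alpha$, we have $B_D\beta=PB\alpha$, and (3.1) applied to $\mu-\hat\mu$ gives the first. Finally,

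$$\|G\alpha\|_F^2\le C\|G^TG\|_2\le C\operatorname{tr}(G^TG).\qquad\square$$

The sampling results quoted in [12, Theorems 4.2 and 4.4] bound $\mathbb E\operatorname{tr}(K-Q)$ and $\|K-Q\|_2$. Substituting them in (5.1) already yields the theorem of [12], however the sampler is parametrised. The rest of this section proves the sampling estimates themselves.

**Lemma 6.2** ([1, 5]). *Under the $m$-DPP, $\ \mathbb E\operatorname{tr}(K-Q)\le(m+1)\sum_{j>m}\lambda_j(K)$.*

*Proof.* Let $e_r=\sum_{|D|=r}\det K_{DD}$, the $r$th elementary symmetric polynomial in the eigenvalues of $K$. By Lemma 6.1, $\operatorname{tr}(K-Q)=\sum_{i\notin D}|(I-P)b_i|^2$. Volume is base times height, so $\det K_{DD}\cdot|(I-P)b_i|^2$ is the principal minor of $K$ on $D\cup\{i\}$. Each set of size $m+1$ arises from $m+1$ pairs $(D,i)$, and hence

$$\mathbb E\operatorname{tr}(K-Q)=(m+1)\,e_{m+1}/e_m.$$

In every monomial of $e_{m+1}$, the largest index exceeds $m$. Splitting off that factor gives $e_{m+1}\le e_m\sum_{j>m}\lambda_j(K)$. $\square$

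We turn to the recursive sampler. Write $L=\log(2S/\delta)$, so that $e^{-L}=\delta/(2S)<1/64$. The next lemma treats one round of sampling.

**Lemma 6.3.** *Let $\hat w_1,\dots,\hat w_n\ge0$ be independent, with means $w_1,\dots,w_n$. Suppose each $\hat w_i$ is either constant or satisfies $\hat w_i\tau_i(w)\le R:=1/(50L)$. Then, with probability at least $1-1.9\,\delta$,*

$$\tfrac34N(w)\preceq A(\hat w)+\rho(w)I\preceq\tfrac54N(w),\tag{6.1}$$

$$\tfrac1{107}N(w)\preceq N(\hat w)\preceq\tfrac85N(w).\tag{6.2}$$

*Proof.* Write $A,\rho,N,\tau_i$ for the quantities at $w$, and $\hat A,\hat\rho,\hat N$ for those at $\hat w$. Let $\lambda_j$ and $\hat\lambda_j$ be the eigenvalues of $A$ and $\hat A$. Indices with $w_i=0$ have $\hat w_i=0$ and can be ignored, and the case $A=0$ is trivial. If $\rho=0$, we work in the range of $A$. Thus we may take $N$ to be invertible.

*Step 1: the matrix.* Put $u_i=N^{-1/2}b_i$, so that $|u_i|^2=\tau_i$, and let

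$$\Delta=N^{-1/2}(\hat A-A)N^{-1/2}=\sum_i(\hat w_i-w_i)u_iu_i^T.$$

Each summand has norm at most $R$. Also $\operatorname{Var}(\hat w_i)\tau_i\le Rw_i$, so $\mathbb E\Delta^2\preceq R\,N^{-1/2}AN^{-1/2}$. Obtain $W$ from this upper bound by raising its largest eigenvalue to $R$. Then $\|W\|_2=R$, and the count in (4.2) gives $\operatorname{tr}W\le2SR$. Since $R<1/200$, Theorem 4.3 applies with $t=\frac14$:

$$\mathbb P\big(\|\Delta\|_2\ge\tfrac14\big)\le16S\,e^{-3/(104R)}\le16S\,e^{-1.44L}\le8\cdot64^{-0.44}\,\delta\le1.3\,\delta .$$

Outside this event, (6.1) holds.

*Step 2: the tail.* Let $\Pi$ project onto the orthogonal complement of the leading $S$ eigenvectors of $A$. The sum

$$Z=\operatorname{tr}(\Pi\hat A\Pi)=\sum_i\hat w_i|\Pi b_i|^2$$

has mean $S\rho$. We claim that

$$0.7\,S\rho\le Z\le1.35\,S\rho\tag{6.3}$$

except with probability $0.6\,\delta$. This is clear if $\rho=0$. Otherwise, $b_ib_i^T\preceq\tau_iN$ gives $|\Pi b_i|^2\le\tau_i(\lambda_{S+1}+\rho)\le2S\rho\,\tau_i$. Hence $Z/(2S\rho R)$ has mean $25L$, and its nonconstant summands lie in $[0,1]$. By Theorem 4.2, (6.3) fails with probability at most $2e^{-9L/8}\le64^{-1/8}\delta\le0.6\,\delta$.

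*Step 3: the ridge.* We deduce (6.2) from (6.1) and (6.3). Ky Fan's principle gives $S\hat\rho\le Z$, so

$$\hat N\preceq(\hat A+\rho I)+0.35\,\rho I\preceq\tfrac85N.$$

For the lower bound, let $\nu_j=\lambda_j(\Pi\hat A\Pi)$. Compressing the upper inequality of (6.1) by $\Pi$, and then using the lower one, gives

$$\nu_j+\rho\le\tfrac54(\lambda_{S+j}+\rho)\le\tfrac53(\hat\lambda_{S+j}+\rho).$$

Use this for $j\le S$, and the interlacing inequality $\nu_j\le\hat\lambda_j$ for $j>S$. Then

$$0.7\,S\rho\le Z=\sum_j\nu_j\le\tfrac53S\hat\rho+\tfrac23S\rho+S\hat\rho .$$

Thus $\hat\rho\ge\rho/80$, and $\hat N\succeq\frac1{80}(\hat A+\rho I)\succeq\frac3{320}N\succeq\frac1{107}N$. $\square$

Lemma 6.3 does not apply directly to the halving step, because some scores may be large. We therefore look at the coins of those indices first.

**Lemma 6.4.** *Toss a fair coin for each index in $[n]$, and let $T$ be the set of heads. With probability at least $1-\delta/20$, there is a set $U\subseteq[n]$ such that*

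$$n-|U|\le1200\,SL\qquad\text{and}\qquad\sum_{i\in U}\tau_i(\mathbf 1_T)\le428\,S.$$

*Proof.* Start with all coins hidden and $U=[n]$. While some index $i$ with a hidden coin has $\tau_i(\mathbf 1_U)>1/(200L)$, reveal the coin of the smallest such $i$, and delete $i$ from $U$ if it shows tails. From now on, $U$ denotes the final set.

By (4.1), deletions can only increase scores. Every revealed head therefore lies in $U$ and still has score above $1/(200L)$. By (4.2), at most $400SL$ heads are revealed.

The revealed coins, in order and continued by fresh coins if necessary, form a sequence of independent fair tosses. If more than $1200SL$ coins are revealed, then at most a third of the first $r=\lceil1200SL\rceil$ tosses are heads. By Theorem 4.2, this has probability at most $e^{-r/36}\le e^{-2L}\le\delta/128$. Otherwise $n-|U|\le1200SL$.

Now condition on everything revealed. The hidden coins remain independent and fair. Put

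$$\hat w_i=\begin{cases}\mathbf 1_T(i)&\text{if coin $i$ was revealed},\\ 2\cdot\mathbf 1_T(i)&\text{if coin $i$ is hidden.}\end{cases}$$

Then $\mathbb E\hat w=\mathbf 1_U$. By the stopping rule, every nonconstant $\hat w_i$ satisfies $\hat w_i\tau_i(\mathbf 1_U)\le1/(100L)$. Since $\log(128S/\delta)\le2L$, Lemma 6.3 applies with $\delta/64$ in place of $\delta$. As $\hat w\le2\cdot\mathbf 1_T$, it gives

$$N(\mathbf 1_U)\preceq107\,N(\hat w)\preceq214\,N(\mathbf 1_T)$$

except with probability $1.9\,\delta/64$. By (4.1) and (4.2),

$$\sum_{i\in U}\tau_i(\mathbf 1_T)\le214\sum_{i\in U}\tau_i(\mathbf 1_U)\le428\,S.$$

The two failure probabilities total less than $\delta/20$. $\square$

*Proof of Theorem 5.1.* Lemma 6.1 gives (5.1), and Lemma 6.2 then gives part 1.

For part 2, if $n\le s$, then $m=n\le s$ and the error is zero. Otherwise, let $[n]=J_0\supseteq J_1\supseteq\dots\supseteq J_h$ be the sets passed to the successive calls, where $h\ge1$ is almost surely finite. Let $w^j$ be the output of the call on $J_j$. That call has failure parameter $\delta_j=3^{-j}\delta$, and we put $L_j=\log(2S/\delta_j)$.

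Call level $j$ *good* if (6.1) and (6.2) hold with $w=\mathbf 1_{J_j}$ and $\hat w=w^j$. Level $h$ is good, because $w^h=\mathbf 1_{J_h}$.

*All levels are good.* Condition on the sets $J_0,\dots,J_h$ and on $w^{j+1}$, and suppose that level $j+1$ is good. Then

$$N(w^{j+1})\preceq\tfrac85N(\mathbf 1_{J_{j+1}})\preceq\tfrac85N(\mathbf 1_{J_j}).$$

By (4.1), each $i\in J_j$ has either $q_i=1$ or

$$q_i=aL_j\tau_i(w^{j+1})\ge50L_j\,\tau_i(\mathbf 1_{J_j}).$$

So $w^j$, which has mean $\mathbf 1_{J_j}$, satisfies the hypothesis of Lemma 6.3 with parameter $\delta_j$. Summing over the possible deepest bad level, all levels are good except with probability at most $1.9\sum_j\delta_j\le2.85\,\delta$.

*The error.* At level $0$, we have $A(\mathbf 1_{[n]})=BB^T$ and $\rho:=\rho(\mathbf 1_{[n]})=\frac1S\sum_{j>S}\lambda_j(K)$. If this level is good, (6.1) gives

$$BB^T\preceq\tfrac43A(w^0)+\tfrac13\rho I.$$

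Since $w^0$ is supported on $D$, we have $(I-P)A(w^0)=0$. Multiplying on both sides by $I-P$ yields $GG^T\preceq\frac13\rho I$. Hence $\|K-Q\|_2\le\rho/3$, and (5.1) gives the error bound.

*The size.* Apply Lemma 6.4 to $T=J_1$. If its conclusion holds and level $1$ is good, then $\tau_i(w^1)\le107\,\tau_i(\mathbf 1_{J_1})$ for all $i$. The probabilities at level $0$ then satisfy

$$\sum_iq_i\le(n-|U|)+aL\sum_{i\in U}\tau_i(w^1)\le(1200+107\cdot428\,a)\,SL=:\Lambda .$$

Given these probabilities, $m$ is a sum of independent indicators. By Theorem 4.2, $m\le2\Lambda$ except with probability $e^{-\Lambda/3}\le\delta/20$. Since $L\le2\log(S/\delta)$, this is the required bound on $m$.

The total failure probability is at most $2.85\,\delta+\delta/20+\delta/20<3\delta$. $\square$

## 7. Conclusion

The compression error equals $\|(I-P)B\alpha\|_F$, so any trace or spectral bound on the Nystrom residual transfers to it immediately. Using the spectral bound directly also removes the factor $n$ from the RLS guarantee. The sampling estimates follow from a double count for the $m$-DPP, and from one concentration lemma and a count of revealed heads for the recursive sampler. Nothing in the argument depends on $\mathcal X$ or $p$, so it also covers the normal cycles of [13].

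## References

[1] M.-A. Belabbas and P. J. Wolfe, *Spectral methods in machine learning and new strategies for very large datasets*, Proc. Natl. Acad. Sci. USA, 106 (2009), pp. 369–374.

[2] N. Charon and A. Trouvé, *The varifold representation of nonoriented shapes for diffeomorphic registration*, SIAM J. Imaging Sci., 6 (2013), pp. 2547–2580.

[3] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford, *Uniform sampling for matrix approximation*, ITCS, 2015. arXiv:1408.5099.

[4] M. B. Cohen, C. Musco and C. Musco, *Input sparsity time low-rank approximation via ridge leverage score sampling*, SODA, 2017. arXiv:1511.07263.

[5] A. Deshpande, L. Rademacher, S. Vempala and G. Wang, *Matrix approximation and projective clustering via volume sampling*, Theory Comput., 2 (2006), pp. 225–247.

[6] E. N. Epperly and E. Moreno, *Kernel quadrature with randomly pivoted Cholesky*, NeurIPS, 2023. arXiv:2306.03955.

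[7] A. Gittens, *The spectral norm error of the naive Nystrom extension*, 2011. arXiv:1110.5305.

[8] D. R. Karger, P. N. Klein and R. E. Tarjan, *A randomized linear-time algorithm to find minimum spanning trees*, J. ACM, 42 (1995), pp. 321–328.

[9] C. McDiarmid, *Concentration*, in Probabilistic Methods for Algorithmic Discrete Mathematics, Springer, 1998, pp. 195–248.

[10] S. Minsker, *On some extensions of Bernstein's inequality for self-adjoint operators*, Statist. Probab. Lett., 127 (2017), pp. 111–119.

[11] C. Musco and C. Musco, *Recursive sampling for the Nyström method*, NeurIPS, 2017. Numbering follows arXiv:1605.07583.

[12] A. Paul, N. Campbell and T. Shardlow, *Compression of currents and varifolds*, 2024. arXiv:2406.09932.

[13] A. Paul, N. Campbell and T. Shardlow, *Sparse randomised approximation of normal cycles*, 2025. arXiv:2503.01057.

[14] J. A. Tropp, *An introduction to matrix concentration inequalities*, Found. Trends Mach. Learn., 8 (2015), pp. 1–230. arXiv:1501.01571.

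[15] M. Vaillant and J. Glaunès, *Surface matching via currents*, Information Processing in Medical Imaging, 2005, pp. 381–392.

[16] V. Wild, M. Kanagawa and D. Sejdinovic, *Connections and equivalences between the Nyström method and sparse variational Gaussian processes*, 2021. arXiv:2106.01121.
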